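# A SHORT PROOF OF STRONG CONVERGENCE FOR A GENERALIZED MIXED EQUILIBRIUM PROBLEM AND A NONEXPANSIVE SEMIGROUP IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Djafari-Rouhani, Farid and Kazmi for their explicit hybrid relaxed extragradient method. The method approximates a point, assumed to exist, which solves a monotone generalized mixed equilibrium problem and is fixed by a nonexpansive semigroup. We pass to the limit in one inequality along one subsequence and never estimate the difference of successive iterates. The hypotheses on the mappings are unchanged, and the four summable-variation conditions on the parameters are not needed. It suffices that the viscosity weights tend to zero with divergent sum, the relaxation weights stay away from one, the averaging times stay away from zero, and the resolvent parameters stay away from the ends of their usual range.

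*2020 Mathematics Subject Classification.* 47H09, 47H20, 47J25.

*Key words and phrases.* Generalized mixed equilibrium problem, nonexpansive semigroup, weak contraction, viscosity approximation.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

By a *nonexpansive semigroup* on $C$ we mean a family $\Im=\{T(s):s\ge0\}$ of $1$-Lipschitz self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$, and continuous orbits $s\mapsto T(s)x$. Its set of common fixed points is written $\mathrm{Fix}(\Im)$.

A mapping $f:H\to H$ is *weakly contractive* if
$$\|f(x)-f(y)\|\le\|x-y\|-\psi(\|x-y\|),\quad\forall x,y\in H,$$
for some continuous, strictly increasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. For $\alpha>0$, a mapping $A:H\to H$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. A bounded linear operator $B$ on $H$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

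Given $F,\phi:C\times C\to\mathbb R$, the generalized mixed equilibrium problem (GMEP) asks for $x\in C$ with
$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{Sol}$ for its solution set. The choice $A=0$, $\phi=0$ gives the equilibrium problem of Blum and Oettli [7], and $F=\phi=0$ gives a variational inequality.

In 1997, Shimizu and Takahashi [17] approximated points of $\mathrm{Fix}(\Im)$ using the means $\frac1t\int_0^tT(s)x\,ds$ with $t\to\infty$. In 2006, Marino and Xu [15] studied the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Tx_n$$
for a nonexpansive mapping $T$ and a contraction $f$. Cianciaruso *et al.* [10] and Xiao *et al.* [21] combined these ideas with the resolvent of an equilibrium problem.

In 2016, Djafari-Rouhani, Farid and Kazmi [12] proposed the following scheme, in which $x_0\in C$ and $T_r$ is the resolvent (3.1):
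$$\begin{cases}y_n=T_{r_n}(x_n-r_nAx_n),\\ u_n=T_{r_n}(y_n-r_nAy_n),\\ z_n=\beta_nu_n+(1-\beta_n)\dfrac1{t_n}\displaystyle\int_0^{t_n}T(s)u_n\,ds,\\ x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_nB)z_n].\end{cases}\tag{1.2}$$
Their parameters $\alpha_n,\beta_n\in(0,1)$ and $r_n,t_n>0$ satisfy

- (C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_n-\alpha_{n-1}|<\infty$;
- (C2) $\beta_n\to0$, $\sum|\beta_n-\beta_{n-1}|<\infty$;
- (C3) $\sum|t_n-t_{n-1}|/t_n<\infty$;
- (C4) $0<\liminf r_n\le\limsup r_n<2\alpha$, $\sum|r_{n+1}-r_n|<\infty$.

Suppose that $F,\phi$ satisfy Assumption 3.1 below, $0<\gamma\le\bar\gamma$, and $\Gamma:=\mathrm{Fix}(\Im)\cap\mathrm{Sol}\ne\emptyset$. Their main theorem [12, Theorem 4.1] then asserts that $x_n$ converges strongly to the unique solution of the variational inequality for $B-\gamma f$ on $\Gamma$. Their argument bounds the successive differences of every sequence in (1.2) to obtain $x_{n+1}-x_n\to0$. It then shows that each residual tends to zero, and ends with a recursive inequality.

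We know of no other proof of this theorem, but there are two general approaches to results of its kind. The first reduces viscosity schemes to Halpern's scheme, following Suzuki [20] and Aoyama and Kimura [2], and applies a theorem such as that of Aoyama *et al.* [3]. This route still rests on successive differences. The second uses the subsequence method of Maingé [14], as in Aoyama and Kohsaka [4] and Aoyama [1]. It requires strong quasinonexpansiveness, which the mappings $x_n\mapsto z_n$ can lack (Remark 4.2).

Motivated by the second approach, we choose indices at which the distance to the expected limit is almost as large as possible for two consecutive steps. The first step produces an almost fixed point of the semigroup, by a variance identity. The second shows that the same point almost solves the GMEP. One passage to the limit then finishes the proof. It uses no successive differences, no ergodic lemma and no division into cases.

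Apart from elementary Hilbert space theory, the only result quoted without proof is Fan's KKM lemma. It is needed only for the existence of the iterates and of the solution of the variational inequality.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The projection satisfies
$$\|P_Cv-p\|^2\le\langle v-p,P_Cv-p\rangle,\qquad\|P_Cv-p\|\le\|v-p\|\qquad(v\in H,\ p\in C).\tag{2.1}$$

Let $f$ be weakly contractive and put $c=\psi(1)>0$. Cutting a segment $[x,y]$ of length $d$ into $\lfloor d\rfloor$ unit pieces and a remainder gives $\|f(x)-f(y)\|\le d-c\lfloor d\rfloor$. Replacing $\psi(t)$ by $\max\{\psi(t),c(t-1)\}$, we may therefore assume that
$$\psi(t)\ge c(t-1),\quad\forall t\ge0.\tag{2.2}$$
Suzuki [20] uses convexity of the domain in a similar way.

The first three lemmas are classical.

**Lemma 2.1** (Fan [13]). *Let $K$ be a nonempty subset of a Hausdorff topological vector space, and let $N(y)$, $y\in K$, be closed sets, one of which is compact. If $\mathrm{conv}\{y_1,\dots,y_m\}\subseteq\bigcup_iN(y_i)$ for all $y_1,\dots,y_m\in K$, then $\bigcap_{y\in K}N(y)\neq\emptyset$.*

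Let $K\subseteq H$ be nonempty, closed and convex. Call $G:K\times K\to\mathbb R$ *admissible* if $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$ for all $x,y\in K$, and $G$ is upper semicontinuous in its first variable and convex and lower semicontinuous in its second. Semicontinuity here refers to the norm topology.

**Lemma 2.2** ([7, 8]). *If $G$ is admissible and $\{x\in K:G(x,a)\ge0\}$ is bounded for some $a\in K$, then some $\bar x\in K$ satisfies $G(\bar x,y)\ge0$ for all $y\in K$.*

*Proof.* Let $N(y)$ be the weak closure of $\{x\in K:G(x,y)\ge0\}$, so that $N(a)$ is weakly compact. A convex combination $x=\sum\lambda_iy_i$ lies in some $N(y_i)$, since $0=G(x,x)\le\sum\lambda_iG(x,y_i)$. By Lemma 2.1, the sets $N(y)$ have a common point $\bar x$. Each $N(y)$ lies in the closed convex set $\{x\in K:G(y,x)\le0\}$, so $G(y,\bar x)\le0$ for all $y\in K$. For $y_t=ty+(1-t)\bar x$ with $0<t<1$, this gives $0=G(y_t,y_t)\le tG(y_t,y)$. Divide by $t$ and let $t\to0$. □

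**Lemma 2.3** ([9]; see also [6]). *Let $S:C\to C$ be nonexpansive. Then $\mathrm{Fix}(S)$ is closed and convex. If $w_k\in C$, $w_k\rightharpoonup q$ and $w_k-Sw_k\to0$, then $Sq=q$.*

*Proof.* With $E=I-S$, nonexpansiveness reads $\|Ex-Ey\|^2\le2\langle Ex-Ey,x-y\rangle$. Taking $x=q$, $y=w_k$ and passing to the limit gives $Eq=0$. Moreover,
$$\mathrm{Fix}(S)=\{y\in C:\|Ex\|^2\le2\langle Ex,x-y\rangle,\ \forall x\in C\},$$
where $\supseteq$ follows by taking $x=y$. This set is closed and convex. □

The next two lemmas carry the proof. The first rests on the variance identity familiar from nonlinear ergodic theory (cf. [17]). It is a quantitative form of the known fact that means over a finite interval detect common fixed points; see Suzuki [19].

**Lemma 2.4.** *Let $p\in\mathrm{Fix}(\Im)$, $u\in C$, $t>0$, $\beta\in[0,1]$ and $z=\beta u+\frac{1-\beta}t\int_0^tT(s)u\,ds$. Then $z\in C$ and*
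$$\frac{1-\beta}8\|T(h)z-z\|^2\le\|u-p\|^2-\|z-p\|^2,\qquad0\le h\le t/2.\tag{2.3}$$

*Proof.* The point $z$ is the mean of $T(s)u$ for the probability measure $\mu=\beta\delta_0+\frac{1-\beta}t\,ds$ on $[0,t]$, so $z\in C$. Put $d(s)=\|T(s)u-z\|$. Expanding the square about the mean gives
$$\frac{1-\beta}t\int_0^td(s)^2ds\le\int d(s)^2\,d\mu=\int\|T(s)u-p\|^2d\mu-\|z-p\|^2\le\|u-p\|^2-\|z-p\|^2.$$
On the other hand,
$$\|T(h)z-z\|\le\|T(h)z-T(h)T(s)u\|+\|T(s+h)u-z\|\le d(s)+d(s+h).$$
Squaring and averaging over $s\in[0,t/2]$ yields $\|T(h)z-z\|^2\le\frac8t\int_0^td(s)^2ds$, and (2.3) follows. □

The second is a relative of the lemmas of Maingé [14] and Saejung and Yotkaew [16]; see also [5, Lemma 3.1]. It differs from them in looking one step further ahead. Arguing backwards from the upper limit is also a device of Suzuki [18].

**Lemma 2.5.** *Let $\{a_n\}$ be a bounded real sequence with $\limsup(a_{n+1}-a_n)\le0$, and put $\ell=\limsup a_n$. Let $\alpha_n>0$ and $\sum\alpha_n=\infty$. Then there is an infinite set $J\subseteq\mathbb N$ such that*
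$$\lim_{n\in J}a_{n+2}=\ell,\qquad\limsup_{n\in J}\frac{a_n-a_{n+1}}{\alpha_n}\le0.\tag{2.4}$$

*Proof.* It suffices to find, for each $\varepsilon>0$ and $N$, an index $n\ge N$ with $a_{n+2}>\ell-\varepsilon$ and $a_n-a_{n+1}<\varepsilon\alpha_n$. Suppose there is none. By hypothesis, there are arbitrarily large $m$ for which both $a_{m+1}$ and $a_m$ exceed $\ell-\varepsilon$. Taking $n=m-1,m-2,\dots,N$ in turn, we get $a_n\ge a_{n+1}+\varepsilon\alpha_n>\ell-\varepsilon$. Hence $a_N>\ell-\varepsilon+\varepsilon\sum_{n=N}^{m-1}\alpha_n$, which is false for large $m$. □

## 3. The resolvent of GMEP(1.1)

The conditions on the bifunctions are those of [12].

**Assumption 3.1.** For all $x,y\in C$:

1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $F(\cdot,y)$ is weakly upper semicontinuous;
4. $F(x,\cdot)$ is convex and lower semicontinuous;
5. $\phi$ is weakly continuous, and convex in its first variable;
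6. $\phi(x,y)+\phi(y,x)\le\phi(x,x)+\phi(y,y)$.

We use only their immediate consequence that $G(x,y):=F(x,y)+\phi(y,x)-\phi(x,x)$ is admissible on $C$. For $r>0$ and $v\in H$, set
$$T_r(v)=\Big\{x\in C:G(x,y)+\frac1r\langle y-x,x-v\rangle\ge0,\ \forall y\in C\Big\}.\tag{3.1}$$
The following properties are of a standard kind (cf. [6, 11, 12]).

**Theorem 3.1.** *Let Assumption 3.1 hold, let $A$ be $\alpha$-inverse strongly monotone, and let $\mathrm{Sol}\ne\emptyset$. Then each $T_r(v)$ is a single point, and the mappings $R_r=T_r(I-rA):C\to C$ have the following properties:*

(i) $\mathrm{Fix}(R_r)=\mathrm{Sol}$;

(ii) *for $x,x'\in C$,*
$$\|R_rx-R_rx'\|^2+\Big(1-\frac r{2\alpha}\Big)\|(x-R_rx)-(x'-R_rx')\|^2\le\|x-x'\|^2;$$

(iii) *if $w_k\in C$, $w_k\rightharpoonup q$, $\inf r_k>0$ and $w_k-R_{r_k}w_k\to0$, then $q\in\mathrm{Sol}$.*

*Proof.* The bifunction in (3.1) is admissible. For $a\in\mathrm{Sol}$ we have $G(x,a)\le-G(a,x)\le\langle Aa,x-a\rangle$, so $G(x,a)+\frac1r\langle a-x,x-v\rangle<0$ when $\|x\|$ is large. Thus $T_r(v)\neq\emptyset$ by Lemma 2.2.

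Let $y\in T_r(v)$ and $y'\in T_{r'}(v')$. Testing each defining inequality at the other point and adding gives
$$\Big\langle\frac{v-y}r-\frac{v'-y'}{r'},\,y-y'\Big\rangle\ge0.$$
For $v=v'$ and $r=r'$, this forces $y=y'$. Now (i) is immediate from (3.1).

Next take $v=x-rAx$ and $v'=x'-r'Ax'$, and write $e=x-y$, $e'=x'-y'$, $g=Ax-Ax'$. The same inequality gives
$$\Big\langle\frac er-\frac{e'}{r'},\,y-y'\Big\rangle\ge\langle g,y-y'\rangle\ge\alpha\|g\|^2-\langle g,e-e'\rangle\ge-\frac{\|e-e'\|^2}{4\alpha}.\tag{3.2}$$
For (ii), put $r'=r$ and expand $\|x-x'\|^2=\|(y-y')+(e-e')\|^2$.

For (iii), put $x=w_k$, $r=r_k$, $x'=q$ and $r'=\alpha$. Then $e\to0$, $e/r\to0$ and $y-y'\rightharpoonup e'$. In the limit, (3.2) becomes $-\|e'\|^2/\alpha\ge-\|e'\|^2/(4\alpha)$. Hence $e'=q-R_\alpha q=0$, and (i) applies. □

## 4. Strong convergence of the iterative method

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $F,\phi$ satisfy Assumption 3.1, and let $\Im$ be a nonexpansive semigroup on $C$. On $H$, let $f$ be weakly contractive, $A$ be $\alpha$-inverse strongly monotone, and $B$ be bounded, linear and strongly positive with coefficient $\bar\gamma$. Suppose that $\Gamma=\mathrm{Fix}(\Im)\cap\mathrm{Sol}\ne\emptyset$ and $0<\gamma\le\bar\gamma$. Let $\alpha_n\in(0,1)$, $\beta_n\in[0,1]$ and $r_n,t_n>0$ satisfy*

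(a) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(b) $\limsup\beta_n<1$;

(c) $\liminf t_n>0$;

(d) $0<\liminf r_n\le\limsup r_n<2\alpha$.

*Then exactly one $p\in\Gamma$ satisfies*
$$\langle(B-\gamma f)p,\,p-z\rangle\le0,\quad\forall z\in\Gamma,\tag{4.1}$$
*and for every $x_0\in C$ the sequence $\{x_n\}$ defined by (1.2) converges strongly to $p$.*

*Proof.* **Step 1. The point $p$.** The set $\Gamma$ consists of the common fixed points of the nonexpansive mappings $R_\alpha$ and $T(s)$, so it is closed and convex. The continuous mapping $D=B-\gamma f$ satisfies
$$\langle Dx-Dy,x-y\rangle\ge\gamma\|x-y\|\,\psi(\|x-y\|).$$
Hence (4.1) has at most one solution, and $\langle Dx,y-x\rangle$ is an admissible bifunction on $\Gamma$. For fixed $a\in\Gamma$,
$$\langle Dx,a-x\rangle\le\|x-a\|\big(\|Da\|-\gamma\psi(\|x-a\|)\big),$$
which is negative for large $\|x\|$ by (2.2). Lemma 2.2 provides the solution $p$.

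**Step 2. The basic inequality.** After discarding finitely many terms, there is $\rho>0$ with $\rho\le r_n\le2\alpha-\rho$, $t_n\ge\rho$ and $\beta_n\le1-\rho$ for all $n$. Put $a_n=\|x_n-p\|$. By Theorem 3.1(ii) and Lemma 2.4,
$$\|z_n-p\|\le\|u_n-p\|\le\|y_n-p\|\le a_n.\tag{4.2}$$
Expanding the square gives $\|I-\alpha_nB\|^2\le1-2\alpha_n\gamma+\alpha_n^2\|B\|^2$. Since $s\le(1+s^2)/2$, it follows that
$$\|I-\alpha_nB\|\le1-\alpha_n\gamma+\alpha_n\eta_n,\qquad\eta_n:=\tfrac12\alpha_n\|B\|^2\to0.$$
Let $v_n=\alpha_n\gamma f(x_n)+(I-\alpha_nB)z_n$, so that $x_{n+1}=P_Cv_n$. Then
$$\begin{aligned}\|v_n-p+\alpha_nDp\|&=\|(I-\alpha_nB)(z_n-p)+\alpha_n\gamma(f(x_n)-f(p))\|\\&\le a_n-\alpha_n\big(\gamma\psi(a_n)-\eta_na_n\big).\end{aligned}\tag{4.3}$$
By (2.1), $a_{n+1}^2\le\langle v_n-p,x_{n+1}-p\rangle$. Together with (4.3) and the Cauchy–Schwarz inequality, this gives
$$a_{n+1}\big(\gamma\psi(a_n)-\eta_na_n\big)+\langle Dp,x_{n+1}-p\rangle\le a_{n+1}\,\frac{a_n-a_{n+1}}{\alpha_n}.\tag{4.4}$$

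Estimate (4.3) also gives boundedness. Put $\kappa=\gamma c/2$. Once $\eta_n\le\kappa$ and $\kappa\alpha_n\le1$, it follows from (2.1), (2.2) and (4.3) that
$$a_{n+1}\le\|v_n-p\|\le(1-\kappa\alpha_n)a_n+\alpha_n(2\kappa+\|Dp\|)\le\max\{a_n,\ 2+\|Dp\|/\kappa\}.$$
Thus $\{x_n\}$, $\{z_n\}$ and $\{f(x_n)\}$ are bounded. As $z_n\in C$, (2.1) yields
$$\|x_{n+1}-z_n\|\le\alpha_n\|\gamma f(x_n)-Bz_n\|\to0.\tag{4.5}$$

**Step 3. Passage to the limit.** Put $\ell=\limsup a_n$. By (4.2) and (4.5),
$$a_{n+1}-o(1)\le\|z_n-p\|\le\|u_n-p\|\le\|y_n-p\|\le a_n\le\ell+o(1).\tag{4.6}$$
In particular, Lemma 2.5 applies. Take $J$ as in (2.4), and thin it so that $x_{n+1}\rightharpoonup q\in C$ along $J$. All limits below are along $J$.

Since $a_{n+2}\to\ell$, the chain (4.6) at index $n+1$ shows that $a_{n+1}$ and $\|y_{n+1}-p\|$ both tend to $\ell$. Theorem 3.1(ii), with $x=x_{n+1}$ and $x'=p$, gives $x_{n+1}-y_{n+1}\to0$. Hence $q\in\mathrm{Sol}$ by Theorem 3.1(iii).

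Since $a_{n+1}\to\ell$, the chain at index $n$ shows that $a_n$, $\|u_n-p\|$ and $\|z_n-p\|$ all tend to $\ell$. Lemma 2.4 gives $T(h)z_n-z_n\to0$ for $0\le h\le\rho/2$. By (4.5), $z_n\rightharpoonup q$, so Lemma 2.3 gives $T(h)q=q$ for these $h$. As $T(s)=T(s/k)^k$ for every integer $k\ge1$, we conclude that $q\in\mathrm{Fix}(\Im)$.

Thus $q\in\Gamma$, and $\langle Dp,q-p\rangle\ge0$ by (4.1). Taking the upper limit in (4.4) and using (2.4), we obtain
$$\gamma\ell\,\psi(\ell)\le\gamma\ell\,\psi(\ell)+\langle Dp,q-p\rangle\le0.$$
Therefore $\ell=0$, and the whole sequence $\{x_n\}$ converges strongly to $p$. □

The theorem of Djafari-Rouhani, Farid and Kazmi is a special case.

**Corollary 4.1** ([12, Theorem 4.1]). *Theorem 4.1 holds with* (C1)–(C4) *in place of* (a)–(d).

*Proof.* Only (c) needs checking. By (C3),
$$\frac{t_0}{t_n}=\prod_{k=1}^n\Big(1+\frac{t_{k-1}-t_k}{t_k}\Big)\le\exp\sum_{k=1}^\infty\frac{|t_k-t_{k-1}|}{t_k}<\infty,$$
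so $\inf t_n>0$. □

The definition of $u_n$ was used only to ensure that $u_n\in C$ and $\|u_n-p\|\le\|y_n-p\|$. Both results therefore remain true with $u_n=y_n$. Taking $A=0$, $\phi=0$ and $r_n=r$ then gives [12, Corollary 4.1].

**Remark 4.1.** The proof covers three points at which the argument printed in [12] is narrower than its statement.

1. Under (C3), the product above converges to a positive number, so $t_n$ has a finite limit. Formula (4.21) of [12] is deduced from a lemma about $t\to\infty$. Lemma 2.4 handles both bounded and unbounded times.
2. The boundedness estimate and the final recursion in [12] need $\gamma<\bar\gamma$. Here (2.2) and (4.4) also cover $\gamma=\bar\gamma$.
3. The bound $\|I-\lambda B\|\le1-\lambda\bar\gamma$ used in [12] can fail for every $\lambda>0$ if $B$ is not self-adjoint. An example is the identity plus a quarter turn in $\mathbb R^2$, with $\bar\gamma=1$. Step 2 does not use self-adjointness.

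**Remark 4.2.** The following example explains why two consecutive steps are used. Regard complex $\ell^2$ as a real Hilbert space, and let $C$ consist of the sequences with all coordinates in the closed first quadrant. Let $T(s)$ keep the modulus of the $k$th coordinate and change its argument $\theta$ to $\min\{\theta+ks,\pi/2\}$. Differences of arguments do not increase, and orbits are continuous by dominated convergence, so this is a nonexpansive semigroup fixing $0$.

Take $F=\phi=0$, $A=0$, $t_n=1$ and $\beta_n=1/(n+2)$, and let $S_n$ be the mapping $x_n\mapsto z_n$. The $n$th unit vector $e_n$ satisfies $T(s)e_n=ie_n$ for $s\ge\pi/(2n)$. Hence $S_ne_n-ie_n\to0$, and
$$\|e_n\|-\|S_ne_n\|\to0,\qquad\|e_n-S_ne_n\|\to\sqrt2.$$
So $\{S_n\}$ is not of strongly quasinonexpansive type in the sense of [4]. A small loss of distance makes the output of the averaging step almost fixed, but that output may be far from the input. This is why membership in $\mathrm{Sol}$ is read from the following step.
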